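# Optimal Learning Bounds of the ERM Principle for Independent Sequences of Time-Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization (ERM) on $M$ independent sequences of $N$ time-dependent samples, when the dependence is controlled only through the martingale differences of each individual loss. Yao, Zhang, and Wu stated a uniform entropy bound in this setting. We show that it fails in general, and we replace it by a bound that is valid for all $M$ and $N$, with no restriction on the accuracy or on the range of the losses. The price of dependence is governed by the slope of the entropy on a logarithmic scale. For entropy $A+d\ln(e/\xi)$, the correction to the sub-Gaussian rate is $d/M$, whatever $A$ and the confidence level are. A lower bound shows that, at any fixed small failure probability, the result is optimal up to constants for every entropy function that is at least logarithmic.

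## 1. Introduction

Let $\mathcal Z$ be the space of input–output pairs of a learning task, and let $\mathcal F$ be a class of loss functions. For i.i.d. samples, the uniform entropy $H$ of $\mathcal F$ controls the gap between expected and empirical risks. For time-dependent samples (TDS), some assumption on the dependence is also needed.

Yu [2] and Mohri and Rostamizadeh [3] cut a $\beta$-mixing sequence into nearly independent blocks. Dagan et al. [4] work under Dobrushin's condition, for which sharp rates were recently obtained in [5]. These assumptions constrain the whole law of the process. Rakhlin et al. [6] avoid them, but center at conditional means and use sequential complexities, which give no convergence even for thresholds. Tu et al. [7] show that, in linear regression, many independent trajectories can take the place of mixing.

Yao, Zhang, and Wu [1] consider $M$ independent sequences of length $N$. In their work, dependence enters only through the martingale differences of the accumulated loss of each single function. We summarize these by a number $\sigma$, which is of order $N^{-1/2}$ for independent samples and of order $1$ for constant sequences. Their main theorem asserts an error of order $\sigma\sqrt{(H+x)/M}$ with probability $1-e^{-x}$, for accuracies no finer than $M^{-1/2}$. As Section 2.2 shows, this does not hold in the stated generality.

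The best valid general bound that we know under their hypothesis treats each sequence as one observation. It combines the local maximal inequalities of Giné and Koltchinskii [8] and van der Vaart and Wellner [9] with Talagrand's inequality [10], and its remainder is at least $(H(\sigma)+x)/M$. The work closest to ours in spirit is that of Major [11]. For i.i.d. samples, covering numbers $D\xi^{-L}$, and functions of very small $L_1$ norm, he shows that the supremum of the sums is essentially determined by the exponent $L$.

In this paper, we find the worst-case error under the hypothesis of [1] for general entropy functions (Theorems 6 and 8). The main step counts the sequences on which one function can be far from its mean. A martingale with small increments cannot reach a high level without passing the lower ones. We use this to show that a class which overfits $k$ sequences also takes nearly arbitrary intermediate values on many of them, which costs entropy.

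Several other ingredients are borrowed. Counting exceedances at dyadic levels appears in [11]. The oversized ghost sample is the device of Komlós, Pach, and Woeginger [12]. Small values are handled by the contraction argument of [8, 9] and an entropy theorem of Rudelson and Vershynin [13]. Our examples build on the binary search familiar from online learning [6, 14].

Section 2 sets up the problem and examines the bound of [1]. Section 3 presents the main results, and Section 4 concludes. The proofs are in the appendices.

## 2. Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. ERM Principle and Generalization Bounds

Let $\{\mathbf z_t\}$ be a process in $\mathcal Z$ with marginal laws $P_t$, indexed by an interval $\mathcal T$ of length $T$. Fix times $t_1<\dots<t_N$ in $\mathcal T$, and let $\mathbf S_1,\mathbf S_2,\dots$ be independent copies of $\mathbf S=(\mathbf z_{t_n})_{n=1}^N$. Let $\mathcal F$ be a class of real functions on $\mathcal Z\times\mathcal T$ for which the integrals below are finite. To avoid measurability questions we take $\mathcal F$ countable. By separability, this is no restriction for the countable state spaces of [1].

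For $f\in\mathcal F$, put $F(\mathbf S)=\sum_{n=1}^N f(\mathbf z_{t_n},t_n)$ and
$$
Ef=\frac1T\int_{\mathcal T}\!\int f(\mathbf z,t)\,dP_t\,dt,\qquad
\bar Ef=\frac{\mathbb E F(\mathbf S)}N,\qquad
\hat Ef=\frac1{MN}\sum_{m=1}^M F(\mathbf S_m).
$$
ERM selects a minimizer $\hat f$ of $\hat Ef$. Its excess risk $E\hat f-\inf_f Ef$ is at most $2\sup_f|Ef-\hat Ef|$.

Let $\Omega_n$ be the $\sigma$-algebra generated by the first $n$ samples of $\mathbf S$, and let
$$U_n(F)=\mathbb E[F(\mathbf S)\mid\Omega_n]-\mathbb E[F(\mathbf S)\mid\Omega_{n-1}].$$
Our only assumption on the process is the following.

**(A)** There is $\sigma>0$ such that $\sum_{n=1}^N\|U_n(F)\|_\infty^2\le\sigma^2N^2$ for every $f\in\mathcal F$.

For a list of $n$ points of $\mathcal Z\times\mathcal T$, consider the least number of closed balls of radius $\xi$, with arbitrary centers, that cover $\mathcal F$ in the normalized $\ell_1$ norm. Let $\mathcal N_1(\mathcal F,\xi,n)$ be its supremum over all such lists. The uniform entropy is
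$$H(\xi)=\sup_{n\ge1}\ln\mathcal N_1(\mathcal F,\xi,n).$$

### 2.2. Relationship with the Earlier Bound

The random part of the generalization error, called $\Phi_4$ in [1], is
$$\Phi=\sup_{f\in\mathcal F}|\bar Ef-\hat Ef|.$$
For functions with range $[a,b]$ and for $M\ge8(b-a)^2/\xi^2$, Theorem 5 of [1] states that
$$
\Pr\{\Phi>\xi\}\le8\,\mathcal N_1(\mathcal F,\xi/8,2MN)\exp\Big(-\frac{MN^2\xi^2}{128\sum_n|U_n(F)|^2}\Big).\tag{1}
$$
Step (B.9) of its proof applies a deviation inequality for fixed functions to a cover that depends on the sample. This gap cannot be closed.

**Proposition 1.** *Let $M=800$ and $\xi=1/5$. For every $N$ there are a finite-state process and a class of $\{-1,1\}$-valued functions such that $|U_n(F)|=1$ for all $n$ and $f$, $H(\xi/8)\le M\ln81$, and $\Pr\{\Phi>\xi\}\ge1/4$. Hence (1) fails for large $N$.*

A valid bound for $|f|\le1$ and $\sigma\le1$ follows from [9, Theorem 2.1] and [10], since (A) gives $\operatorname{Var}(F/N)\le\sigma^2$. Let $H_2\ge H$ be the uniform $\ell_2$ entropy, and put $J_2=\int_0^\sigma\sqrt{1+H_2(\xi)}\,d\xi$. For $x\ge1$, with probability at least $1-e^{-x}$,
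$$
\Phi\le C\Big(\frac{J_2}{\sqrt M}+\frac{J_2^2}{\sigma^2M}+\sigma\sqrt{\frac xM}+\frac xM\Big).\tag{2}
$$
We use (2) as the benchmark.

### 2.3. Analysis of Generalization Performance

Let $\Delta=\sup_f|Ef-\bar Ef|$, the deterministic error caused by the observation times. The triangle inequality gives
$$
|\Delta-\Phi|\le\sup_{f\in\mathcal F}|Ef-\hat Ef|\le\Delta+\Phi.\tag{3}
$$
We treat the two quantities in turn.

## 3. Analysis of Relevant Quantities

### 3.1. Upper Bound of Quantity $\Delta$

Divide $\mathcal T$ into consecutive intervals $\mathcal T_1,\dots,\mathcal T_N$ of equal length. Splitting the time integral accordingly gives
$$
\Delta\le\frac1N\sum_{n=1}^N\ \sup_{t\in\mathcal T_n}\ \sup_{f\in\mathcal F}\Big|\int f(\mathbf z,t)\,dP_t-\int f(\mathbf z,t_n)\,dP_{t_n}\Big|.
$$
This elementary estimate plays the role of the terms $\Phi_1,\Phi_2,\Phi_3$ of [1]. The rest of the paper concerns $\Phi$.

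### 3.2. Upper Bound of Quantity $\Phi$

Let $\mathcal G$ be the class of centered averages $g_f(\mathbf S)=F(\mathbf S)/N-\bar Ef$. For $h>0$, set $q_0(h)=1$ and
$$q_k(h)=\Pr\{\text{some }g\in\mathcal G\text{ has }g(\mathbf S_m)\ge h\text{ for all }m\le k\}.$$
In the next three lemmas we normalize $\sigma=1$, by dividing $\mathcal F$ by $\sigma$.

#### 3.2.1. Deviation Inequality

The first lemma says that a class which reaches a level almost certainly also takes a value near any prescribed lower level. The size of the class plays no role.

**Lemma 2.** *Let $\mathcal G'\subset\mathcal G$, $0<y\le h$, and $\delta\ge2$. The probability that $g(\mathbf S)\ge h$ for some $g\in\mathcal G'$, while $|g(\mathbf S)-y|>\delta$ for all $g\in\mathcal G'$, is at most $2e^{-\delta^2/8}$.*

Applying it to one sequence at a time gives the following estimate.

**Lemma 3.** *Let $\delta\ge2$, let $s\ge2^{16}$ be an integer, and let $h\ge5s\delta$. For every positive integer $k\ge16H(\delta/16)/\ln s$,*
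$$q_k(h)\le\big(3e^{-\delta^2/16}\big)^k.$$

#### 3.2.2. Symmetrization Inequality

Lemma 3 cannot use the entropy at scales far below $\sigma$. For those scales we use a ghost sample much larger than the original one.

**Lemma 4.** *For all integers $k\ge1$ and $2\le n\le\frac12e^{h^2/8}$,*
$$q_k(h)\le e^{H(h/(16n))}\big(6/\sqrt n\big)^k.$$

#### 3.2.3. The Main Bound

We return to general $\sigma$.

**Definition 5.** For $x\ge0$, put $\sigma_x=\sigma\max\{1,\sqrt{x/M}\}$ and $H_x(\xi)=H(\xi)+x\mathbf 1\{\xi<\sigma_x\}$. The *entropy slope* at height $\gamma\ge\sigma$ is
$$
L_x(\gamma)=\inf_{1\le u\le\gamma^2/\sigma^2}\frac{H_x(\gamma e^{1-u})}{u}.
$$
It is nonincreasing in $\gamma$. Define
$$
I=\int_0^\sigma\min\Big\{1,\sqrt{\frac{H(\xi)}M}\Big\}d\xi,\qquad
K_x=\int_\sigma^\infty\min\Big\{1,\frac{L_x(\gamma)}M\Big\}d\gamma.
$$

**Theorem 6.** *Assume (A). For all $M,N\ge1$ and $x\ge1$, with probability at least $1-e^{-x}$,*
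$$
\Phi\le C\Big(I+K_x+\sigma\sqrt{\frac xM}\Big).\tag{4}
$$
*On the same event, by (3), $\sup_f|Ef-\hat Ef|$ is at most $\Delta$ plus the right-hand side of (4).*

The choice $u=1$ gives $L_x(\gamma)\le H(\gamma)$ for $\gamma\ge\sigma_x$. Therefore
$$
K_x\le\sigma\sqrt{x/M}+\int_\sigma^\infty\min\{1,H(\gamma)/M\}\,d\gamma.\tag{5}
$$
If $|f|\le1$, the last integral is at most $H(\sigma)/M\le J_2^2/(\sigma^2M)$. So (4) implies (2) and removes its term $x/M$. Other choices of $u$ can give much more, as part (i) below shows.

**Corollary 7.** *Assume (A) with $\sigma\le1$, and let $|f|\le1$ for all $f\in\mathcal F$. For $x\ge1$, the following bounds hold with probability at least $1-e^{-x}$.*

*(i) If $H(\xi)\le A+d\ln(e/\xi)$ on $(0,1)$, where $A,d\ge0$, then*
$$\Phi\le C\Big(\sigma\sqrt{\frac{A+d\ln(e/\sigma)+x}M}+\frac dM\Big).$$

*(ii) If $H(\xi)\le\xi^{-p}$ with $0<p<2$, then*
$$
\Phi\le C_p\Big(\frac{\sigma^{1-p/2}+\sigma\sqrt x}{\sqrt M}+\eta_M\Big),\qquad
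\eta_M=\begin{cases}1/M,&p<1,\\ \ln(eM)/M,&p=1,\\ M^{-1/p},&p>1.\end{cases}
$$

Part (i) covers a union of $e^A$ models of dimension $d$, such as sparse linear predictors. The remainder in (2) is $(A+d\ln(e/\sigma)+x)/M$, and here it is $d/M$. In part (ii), bound (2) stops at $M^{-2/(2+p)}$ even after optimizing over larger values of $\sigma$, and $\eta_M$ is polynomially smaller.

No inequality that uses only the variance can give part (i). Take $k\le M$, a process that is constant in time and uniform on $\lceil k/\sigma^2\rceil$ points, and the indicators of all $k$-point sets. Then $\operatorname{Var}(F/N)\le\sigma^2$, and we may take $d=0$ and $A=k\ln(2e/\sigma^2)$. The bound in (i) tends to zero with $\sigma$, but $\Phi\ge k/M-\sigma^2$.

### 3.3. Lower Bound of Quantity $\Phi$

Each term of (4) is needed, both for $\Phi$ and for the excess risk. No convexity or doubling condition is imposed on $H$.

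**Theorem 8.** *There are absolute constants $c,C_0>0$ with the following property. Let $M,N\ge1$, $N^{-1/2}\le\sigma\le1$, and $x\ge C_0$. Let $H:(0,\infty)\to[0,\infty)$ be any nonincreasing function that vanishes on $[1,\infty)$ and satisfies $H(\xi)\ge C_0\ln(e/\xi)$ on $(0,1)$. Define $I$ and $K_0$ from this $H$.*

*Then there are a finite-state process and a class of $[-1,1]$-valued functions with uniform entropy at most $H$, satisfying (A) and $\Delta=0$, such that, with probability at least $e^{-x}$, both $\Phi$ and the excess risk of every empirical risk minimizer are at least*
$$c\min\Big\{1,\ I+K_0+\sigma\sqrt{\frac xM}\Big\}.$$

For such $H$ we have $H_x\le(1+x/C_0)H$ on $(0,1)$, and hence $K_x\le(1+x/C_0)K_0+\sigma\sqrt{x/M}$. Also $\Phi\le2$. Thus Theorems 6 and 8 match at every fixed $x\ge C_0$, uniformly in $M$, $N$, $\sigma$, and $H$.

For the two families in Corollary 7, they also match uniformly in $x$. For logarithmic entropy and $\gamma<1$, the infimum defining $L_0(\gamma)$ is attained at $u=\gamma^2/\sigma^2$, so $L_x(\gamma)\le L_0(\gamma)+x\sigma^2/\gamma^2$. For entropy proportional to $\xi^{-p}$, we have $H\le C_pL_0$ and can use (5).

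## 4. Conclusion

We have determined, up to constants, the worst-case generalization error of ERM for independent sequences of TDS under a bound on martingale differences. Scales below $\sigma$ contribute Dudley's entropy integral. At a height $\gamma$ above $\sigma$, one function can overfit about $L_0(\gamma)$ whole sequences, and this produces the term missing from (1). One point remains open. For an arbitrary entropy function and very large $x$, we do not know whether $K_x$ can be replaced by $K_0$ in (4).

## Appendices

### A. Proof of Proposition 1

For signs $e_1,\dots,e_n$, define the binary search points
$$w_r=\sum_{l<r}e_l2^{-l},\qquad1\le r\le n+1.\tag{A.1}$$
Let $\Theta_n$ be the set of the $2^n$ possible values of $w_{n+1}$. No element of $\Theta_n$ equals a $w_r$ with $r\le n$, and $\operatorname{sgn}(w_{n+1}-w_r)=e_r$.

Take $n=N$. Each sequence draws a uniform label $i\in\{1,\dots,M\}$ and independent uniform signs $e_r$. Its $r$th sample is $(i,w_r,e_r)$. For $\theta\in\Theta_N^M$, let
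$$f_\theta(i,w,e)=-e\operatorname{sgn}(\theta_i-w).$$
For fixed $\theta$, each loss is a uniform sign given the past. Thus $\bar Ef_\theta=0$ and $|U_n(F)|=1$.

Let $Q$ be a probability measure on the states. Conditionally on label $i$, the $L_1$ distance between two functions is twice the difference of their values of $Q(w<\theta_i\mid i)$. So $81$ values of $\theta_i$ suffice for radius $1/40$, and $H(1/40)\le M\ln81$.

The expected number of labels that occur is at least $(1-e^{-1})M$. Hence at least $M/4$ occur with probability at least $1/2$. For each label that occurs, let $\theta_i$ be the value $w_{N+1}$ of the first sequence with that label. These sequences have $F/N=-1$. Given them and all labels, the total loss of the other sequences is symmetric. Therefore $\min_\theta\hat Ef_\theta\le-1/4$ with probability at least $1/4$.

Finally, $M=8\cdot2^2/\xi^2$, and the right-hand side of (1) is at most $8\cdot81^{800}e^{-N/4}$. ∎

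### B. Proofs of Lemmas 2–4

Here $\sigma=1$. We fix an enumeration of $\mathcal G$ and use it for all selections. Azuma's inequality [15] gives $\Pr\{\pm g(\mathbf S)\ge t\}\le e^{-t^2/2}$ for each $g\in\mathcal G$ and $t>0$. We also need the following fact.

**Net property.** *Let $Q$ be uniform on a finite list of sequences. A subset of $\mathcal G$ whose members are more than $4\xi$ apart in $L_1(Q)$ has at most $e^{H(\xi)}$ elements. Consequently, every subclass of $\mathcal G$ contains a $4\xi$-net of itself of at most this size.*

To see this, draw a sequence from the equal mixture of $Q$ and the law of $\mathbf S$. Let $\nu$ be the law of a uniformly chosen pair $(\mathbf z_{t_n},t_n)$ of that sequence. Then $\|g_f-g_{f'}\|_{L_1(Q)}\le2\|f-f'\|_{L_1(\nu)}$. By the law of large numbers, finitely many functions that are more than $2\xi$ apart in $L_1(\nu)$ remain so on some finite sample. No ball of radius $\xi$ then contains two of them.

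**Proof of Lemma 2.** Put $X_n(g)=\mathbb E[g(\mathbf S)\mid\Omega_n]$. This martingale starts at $0$ and has increments of size at most $1$. Let $\tau$ be the first $n$ for which $X_n(g)\ge y$ for some $g\in\mathcal G'$, and let $g^*$ be the first such $g$. On the event in the lemma, $\tau\le N$ and $y\le X_\tau(g^*)\le y+1$. Hence
$$|X_N(g^*)-X_\tau(g^*)|>\delta-1\ge\delta/2.$$
The events $\{\tau=n,\ g^*=g\}$ are disjoint and belong to $\Omega_n$. Conditionally on each, Azuma's inequality bounds the probability of this deviation by $2e^{-\delta^2/8}$. ∎

**Proof of Lemma 3.** Write $p=2e^{-\delta^2/8}$ and $q_j=q_j(h)$. We claim that
$$q_j\le4p\,q_{j-1}\quad\text{for every positive integer }j\ge8H(\delta/16)/\ln s.\tag{B.1}$$
Applying this for $k/2<j\le k$ gives $q_k\le\min\{1,4p\}^{k/2}$, which implies the lemma.

Suppose that $q_j>4p\,q_{j-1}$, and let $\mathcal E$ be the event defining $q_j$. Fix targets $y\in\{5\delta,10\delta,\dots,5s\delta\}^j$. For $0\le i\le j$, set
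$$
W_i=\max_{g\in\mathcal G}\Big(\sum_{m\le i}\mathbf 1\{|g(\mathbf S_m)-y_m|\le\delta\}+\sum_{i<m\le j}\mathbf 1\{g(\mathbf S_m)\ge h\}\Big).
$$

Let $1\le i\le j$, and condition on all sequences except $\mathbf S_i$. With the term $m=i$ omitted, the counts defining $W_{i-1}$ and $W_i$ coincide. Let $b$ be the maximum of this reduced count, and let $\mathcal G'$ be its set of maximizers. Neither depends on $\mathbf S_i$, and both $W_{i-1}$ and $W_i$ lie in $\{b,b+1\}$.

If $W_i<W_{i-1}$, then some member of $\mathcal G'$ is at least $h$ on $\mathbf S_i$, and none is within $\delta$ of $y_i$. By Lemma 2, this has conditional probability at most $p$. On $\mathcal E$, some $g$ is at least $h$ on the other $j-1$ sequences, which is an event of probability $q_{j-1}$. It follows that
$$\Pr(\mathcal E\cap\{W_i<W_{i-1}\})\le p\,q_{j-1}<q_j/4.$$
Since $W_0=j$ on $\mathcal E$, we obtain $\mathbb E[j-W_j\mid\mathcal E]<j/4$.

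Now choose $y$ uniformly at random. By averaging, there is a fixed list of $j$ sequences for which $\mathbb E_y(j-W_j)<j/4$. For this list, $\Pr_y\{W_j>j/2\}>1/2$.

Take a $\delta/4$-net of $\mathcal G$ on this list, of size at most $e^{H(\delta/16)}$. A function differs from its nearest net point by more than $\delta$ on at most $j/4$ sequences. So if $W_j>j/2$, some net point is within $2\delta$ of $y_m$ for more than $j/4$ indices $m$. A real number is within $2\delta$ of at most one possible target, so for a fixed net point this has probability at most $2^js^{-j/4}$. Hence
$$\tfrac12<e^{H(\delta/16)}2^js^{-j/4}.$$
As $2^{j+1}\le4^j\le s^{j/8}$, this forces $j<8H(\delta/16)/\ln s$. This proves (B.1). ∎

**Proof of Lemma 4.** Draw $kn$ sequences. Call $g$ *sparse* if it exceeds $h/2$ on at most $2k$ of them.

When some $g$ is at least $h$ on the first $k$ sequences, select one using only these sequences. The expected number of other sequences on which it exceeds $h/2$ is at most $kne^{-h^2/8}\le k/2$. It is therefore sparse with conditional probability at least $1/2$. By exchangeability,
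$$q_k(h)/2\le\Pr\{\text{some sparse }g\text{ has }g(\mathbf S_m)\ge h\text{ for all }m\in B\},$$
where $B$ is an independent uniform $k$-subset of $\{1,\dots,kn\}$.

Condition on the sequences. The sparse functions contain an $h/(4n)$-net of size at most $e^{H(h/(16n))}$. If $g$ is as in the last event and $g'$ is its net point, then $\sum_m|g(\mathbf S_m)-g'(\mathbf S_m)|\le kh/4$. Thus at least $k/2$ elements of $B$ lie in $\{m:g'(\mathbf S_m)>h/2\}$, a set of size at most $2k$. For fixed $g'$, this has probability at most $2^k(2/n)^{k/2}$. The lemma follows because $2\cdot2^{3k/2}\le6^k$. ∎

### C. Proofs of Theorem 6 and Corollary 7

By scaling, assume $\sigma=1$. Put $\rho=\sigma_x$ and $r=I+\sqrt{x/M}$, and write $P_Mg=M^{-1}\sum_{m\le M}g(\mathbf S_m)$. Then $\Phi=\sup_{g\in\mathcal G}|P_Mg|$. Let $[g]_R$ denote $g$ clipped to $[-R,R]$.

**Step 1: Counting large values.** Let $C_1$ be a sufficiently large absolute constant. For $\lambda\ge C_1$, put $h=\lambda\rho$, $\gamma=h/C_1$, and
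$$\kappa(\lambda)=C_1L_x(\gamma)+M\lambda^{-4}+x\rho^{-2}\lambda^{-5/4}.$$
We claim that
$$
\Pr\Big\{\max_{g\in\mathcal G}\#\{m\le M:g(\mathbf S_m)\ge h\}\ge\kappa(\lambda)\Big\}\le e^{-x}/\lambda.\tag{C.1}
$$

We may assume that $k=\lceil\kappa(\lambda)\rceil\le M$. The probability is at most
$$\binom Mkq_k(h)\le(e\lambda^4)^kq_k(h).\tag{C.2}$$
Since $k>C_1L_x(\gamma)$, there is $u\in[1,\gamma^2]$ such that $ku\ge C_1H_x(\xi)$, where $\xi=\gamma e^{1-u}$.

*Case $u\le40\ln\lambda$.* Take $s=\lceil2^{16}e^{u/320}\rceil$ and $\delta=h/(5s)$. Since $s\le2^{17}\min\{\lambda^{1/8},e^u\}$ and $C_1$ is large, we have $\delta\ge\rho\lambda^{3/4}\ge2$ and $\delta/16\ge\xi$. Moreover,
$$16H(\delta/16)/\ln s\le5120H(\xi)/u\le k.$$
By Lemma 3, (C.2) is at most
$$
(9\lambda^4e^{-\delta^2/16})^k\le e^{-k\delta^2/32}\le e^{-x\lambda^{1/4}/32}\le e^{-x}/\lambda.
$$

*Case $u>40\ln\lambda$.* Now $\xi<\rho$, so $H_x(\xi)=H(\xi)+x$. The integer $n=\lfloor e^u\rfloor$ satisfies $2\le n\le e^{\gamma^2}\le\frac12e^{h^2/8}$ and $h/(16n)\ge\xi$. By Lemma 4, (C.2) is at most
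$$
e^{H(\xi)}(24\lambda^4e^{-u/2})^k\le e^{H(\xi)-ku/4}\le e^{-x-u/8}\le e^{-x}/\lambda.
$$
This proves (C.1). It also holds for $-\mathcal G$, because $-\mathcal F$ satisfies the same assumptions.

**Step 2: Summing large values.** Put $\lambda_0=2C_1\max\{1,r^{-1/3}\}$, $\lambda_i=2^i\lambda_0$, $h_i=\rho\lambda_i$, and $R=h_0$. Pointwise,
$$|g-[g]_R|\le\sum_{i\ge0}h_i\mathbf 1\{|g|\ge h_i\}.$$
Apply (C.1) to every $\lambda_i$ and both signs. With probability at least $1-e^{-x}/2$,
$$
\sup_gP_M|g-[g]_R|\le2C_1\sum_ih_i\min\Big\{1,\frac{L_x(h_i/C_1)}M\Big\}+2\rho\sum_i\lambda_i^{-3}+\frac{2x}{M\rho}\sum_i\lambda_i^{-1/4}.
$$
The first term is at most $CK_x$, since $L_x$ is nonincreasing and $h_0/C_1\ge2$. The second is at most $C\rho\min\{1,r\}\le Cr$, since $\rho\le\max\{1,r\}$. The third is at most $C\sqrt{x/M}\le Cr$.

If $r\ge1$, then $|[g]_R|\le R\le2C_1r$, and (4) follows. From now on assume $r<1$. Then $\rho=1$ and $R=2C_1r^{-1/3}$.

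**Step 3: A Rademacher bound for the clipped class.** A class $\mathcal B$ *$t$-shatters* a set if there is a level function such that, for every partition of the set into two parts, some member of $\mathcal B$ is at most the level on the first part and at least the level plus $t$ on the second. Let $v(\mathcal B,t)$ be the largest size of such a set. Let $\Pi(\mathcal B,t)$ be the logarithm of the largest size of a $t$-separated subset of $\mathcal B$ in $L_2(\mu)$, over all finitely supported probability measures $\mu$. We use the following result.

> **Rudelson and Vershynin [13, Theorem 1.3, with $a=4$].** If $v(\mathcal B,4t)\le v(\mathcal B,t)/2$ for all $t>0$, then $\Pi(\mathcal B,t)\le Cv(\mathcal B,ct)$ for all $t>0$.

It implies that every bounded class $\mathcal B$ on a finite set satisfies
$$\Pi(\mathcal B,t)\le C\sum_{j\ge0}2^jv(\mathcal B,c4^jt).\tag{C.3}$$
Indeed, form the product class, on disjoint copies of the domain, that has $2^j$ factors $4^{-j}\mathcal B$ for each $j\ge0$. Its shattering dimension at scale $t$ is $\sum_j2^jv(\mathcal B,4^jt)$, which satisfies the hypothesis. Its packing entropy is at least that of $\mathcal B$.

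Condition on the sample. Let $\mathcal A\subset\mathbb R^M$ be the set of vectors $([g]_R(\mathbf S_m))_{m\le M}$, with normalized norms, and put $\Lambda=\max\{1,\sup_{a\in\mathcal A}\|a\|_4\}$. For $t>0$, let $\mathcal A_t$ be $\mathcal A$ clipped at $4\Lambda^2/t$. This moves each vector by at most $t/4$ in $\ell_2$. Hence the logarithm of the $t$-packing number of $\mathcal A$ is at most $\Pi(\mathcal A_t,t/2)$.

Suppose that $\mathcal A_t$ $\beta$-shatters $k\ge1$ coordinates. Greedy selection and Hoeffding's inequality give at least $e^{k/8}$ sign patterns at mutual Hamming distance at least $k/4$. Clipping is $1$-Lipschitz, so the corresponding members of $\mathcal G$ are at least $\beta/4$ apart in $L_1$ on those coordinates. By the net property,
$$v(\mathcal A_t,\beta)\le\min\{M,8H(\beta/20)\}\,\mathbf 1\{\beta\le8\Lambda^2/t\}.$$
In particular, the $j$th term of (C.3), applied to $\mathcal A_t$ at scale $t/2$, vanishes unless $t\le C\Lambda2^{-j}$.

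Let $J(y)=\int_0^y\min\{1,\sqrt{H(\xi)/M}\}\,d\xi$. By concavity, $J(y)\le\max\{1,y\}I$. For independent uniform signs $\epsilon_m$, Dudley's entropy bound [16] now gives
$$
\begin{aligned}
\mathbb E_\epsilon\sup_{a\in\mathcal A}\Big|\frac1M\sum_m\epsilon_ma_m\Big|
&\le\frac\Lambda{\sqrt M}+C\sum_{j\ge0}2^{j/2}\int_0^{C\Lambda2^{-j}}\min\Big\{1,\sqrt{\frac{H(c4^jt)}M}\Big\}dt\\
&\le\frac\Lambda{\sqrt M}+C\sum_{j\ge0}2^{j/2}4^{-j}J(C\Lambda2^j)\ \le\ C\Lambda r.
\end{aligned}\tag{C.4}
$$

**Step 4: Concentration of the clipped class.** Let $\mathfrak R$ be the expectation of the left-hand side of (C.4) over the sample. Orthogonality of martingale differences gives $\mathbb Eg^2\le1$, and Azuma's inequality gives $\mathbb Eg^4\le16$. The map $y\mapsto y^4$ is $4R^3$-Lipschitz on $[-R,R]$. Symmetrization and contraction [16, Theorem 4.12], followed by (C.4), yield
$$
\mathbb E\Lambda^4\le17+16R^3\mathfrak R\le17+CR^3r\,(\mathbb E\Lambda^4)^{1/4}.
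$$
Here $R^3r$ is an absolute constant, and $\Lambda\le R$. Hence $\mathbb E\Lambda^4\le C$ and $\mathfrak R\le Cr$.

Let $Z=\sup_g|P_M[g]_R-\mathbb E[g]_R|$, so that $\mathbb EZ\le2\mathfrak R$. For functions bounded by $R$ with variance at most $1$, Talagrand's inequality [10] gives
$$\Pr\{Z>2\mathbb EZ+C\sqrt{y/M}+CRy/M\}\le e^{-y}\qquad(y>0).$$
Take $y=2x$. Since $Rx/M\le Rr^2\le Cr$, we get $Z\le Cr$ with probability at least $1-e^{-x}/2$. Finally, $\mathbb Eg=0$ implies $|\mathbb E[g]_R|\le16/R^3\le Cr$. Together with Step 2, this proves (4). ∎

**Proof of Corollary 7.** For (i), put $a=A+d\ln(e/\sigma)+x$. Then $I\le C\sigma\sqrt{a/M}$. For $\sigma\le\gamma<1$, the choice $u=\gamma^2/\sigma^2$ gives $L_x(\gamma)\le a\sigma^2/\gamma^2+d$. For $\gamma\ge\max\{1,\sigma_x\}$, the choice $u=1$ gives $L_x(\gamma)=0$. Hence
$$K_x\le2\sigma\sqrt{a/M}+d/M+\sigma\sqrt{x/M},$$
and (i) follows from (4). Part (ii) follows from (4) and (5) by integration. ∎

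### D. Proof of Theorem 8

Put $\tilde H=H/C_0$. Define $\tilde I$, $\tilde L$, and $\tilde K$ from $\tilde H$ as in Definition 5, with $x=0$. Then $\tilde I\ge I/C_0$ and $\tilde K\ge K_0/C_0$.

For each of the three numbers
$$b\in\big\{\tilde I,\ \tilde K,\ \min\{1,\sigma\sqrt{x/M}\}\big\},$$
we construct a process and a finite class with the following properties, where the constants do not depend on $C_0$:

- The functions take values in $[-1/2,1/2]$, satisfy (A), and have mean zero at all times.
- The uniform entropy is at most $C\tilde H$ on $(0,1/2)$.
- With probability at least $e^{-x}$, $\min_f\hat Ef\le-2\eta$, where $\eta=cb$.

The processes are held constant outside the observation times, and the functions do not depend on $t$.

This suffices. Choose the largest $b$, and add the constant function $-\eta$ to the class. Below radius $1/2$, this increases the entropy by at most $1\le\tilde H$. From radius $1/2$ on, the entropy is zero. So the entropy is at most $H$ when $C_0$ is large. On the stated event, $\Phi\ge2\eta$, and ERM selects a function of risk zero, whose excess risk is $\eta$.

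We will use one consequence of the Paley–Zygmund inequality: a sum of $\ell$ independent uniform signs has absolute value at least $\sqrt\ell/2$ with probability at least $3/16$.

**The term $\tilde K$.** We may assume $\sigma<1$, since otherwise $\tilde K=0$.

*Choice of amplitudes.* For those $j\ge0$ with $\gamma_j=2^j\sigma<1$, put
$$d_j=\min\{M,\lfloor\tilde L(\gamma_j)\rfloor\},\qquad a_j=\gamma_jd_j.$$
Since $\tilde H(\xi)\ge\ln(e/\xi)$ on $(0,1)$, we have $\tilde L(\gamma_j)\ge1$. It follows that $M\tilde K\le2\sum_ja_j$.

Call $j$ *good* if $a_l\le2^{|l-j|/2}a_j$ for all $l$. Given $l$, any $j$ that maximizes $a_j2^{-|j-l|/2}$ is good by the triangle inequality, and it satisfies $a_l\le a_j2^{-|j-l|/2}$. Therefore
$$a^*:=\sum_{j\text{ good}}a_j\ge\frac16\sum_ja_j\ge\frac{M\tilde K}{12}.$$
For good indices $j<l$, the definition gives
$$d_l\le2^{-(l-j)/2}d_j,\qquad d_j\gamma_j^2\le2^{-(l-j)/2}d_l\gamma_l^2.\tag{D.1}$$
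For each good $j$, create $d_j$ labels $i$ with amplitude $\alpha_i=\gamma_j$. By (D.1), there are at most $4M$ labels.

*The process.* Each sequence draws a uniform label $i$. Put $n=\lceil\alpha_i^2/\sigma^2\rceil\le N$, and let $\ell\ge1$ be the largest integer with $n(2\ell-1)\le N$. Then $N/3\le n\ell\le N$.

The sequence has $n$ stages, each of $2\ell-1$ observation times. At each of the first $\ell$ times of stage $r$, a new uniform sign is drawn. Let $y_r$ be the sum of these signs, divided by $\sqrt\ell$ and clipped to $[-1,1]$. Put $e_r=1$ if $y_r\ge0$ and $e_r=-1$ otherwise, and define $w_r$ by (A.1).

The state records the label, the time index, and all signs drawn so far. At each of the last $\ell$ times of stage $r$, let
$$f_\theta=-\tfrac12\alpha_i\,y_r\operatorname{sgn}(\theta_i-w_r),$$
and let $f_\theta=0$ at all other times. The parameters $\theta_i\in\Theta_n$ vary independently over the labels.

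For fixed $\theta$, the loss of a stage is symmetric given the earlier stages, so all means vanish. Revealing one sign changes the conditional mean of $y_r$ by at most $\ell^{-1/2}$. Thus every martingale difference of $F$ is at most $\alpha_i\sqrt\ell/2\le\sigma\sqrt N$ in absolute value, and (A) holds.

*The entropy.* For $\xi<\alpha$, put $\varphi(\alpha,\xi)=\min\{\alpha^2/\sigma^2,\ln(e\alpha/\xi)\}$. We cover the class to radius $\xi$ conditionally on each label. If $\alpha_i\le\xi$, the zero function suffices. Otherwise, as in Appendix A, $\min\{2^n,1+\alpha_i/\xi\}$ functions suffice. The entropy at $\xi$ is therefore at most
$$2\sum_{j\text{ good},\ \gamma_j>\xi}d_j\,\varphi(\gamma_j,\xi).\tag{D.2}$$

The choice $u=\varphi(\gamma_j,\xi)$ in the definition of $\tilde L(\gamma_j)$ shows that each summand is at most $\tilde H(\xi)$. Among the indices where $\varphi$ equals the logarithm, let $j$ be the smallest. By (D.1), the summand of any such index $l$ is at most $2^{-(l-j)/2}(1+l-j)\tilde H(\xi)$. Among the other indices, let $l$ be the largest. By (D.1), the summand of any such index $j$ is at most $2^{-(l-j)/2}\tilde H(\xi)$. Hence (D.2) is at most $C\tilde H(\xi)$.

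*The deviation.* Each label occurs with probability at least $1-e^{-1/4}>1/5$. For each label that occurs, let $\theta_i$ be the value $w_{n+1}$ of its first sequence. On that sequence,
$$F/N=-\frac{\alpha_i\ell}{2N}\sum_{r=1}^n|y_r|.$$
Let $-W$ be the sum of these values. Then $0\le W\le a^*$, and $\mathbb E|y_r|\ge3/32$ gives $\mathbb EW\ge a^*/320$. So $W\ge a^*/640$ with probability at least $1/640$. The total loss of the other sequences is conditionally symmetric. Thus $\min_\theta\hat Ef_\theta\le-a^*/(640M)\le-c\tilde K$ with probability at least $1/1280$, which exceeds $e^{-x}$ when $C_0\ge8$.

**The term $\tilde I$.** Write $\psi(k)=\min\{1,\sqrt{k/M}\}$. For $j\ge1$, put $\beta_j=2^{-j}\sigma$, $n_j=\lfloor\tilde H(\beta_j)\rfloor\ge1$, and $k_j=n_j-n_{j-1}$, with $n_0=0$. Since $\tilde I\le2\sum_j\beta_j\psi(n_j)$ and $\psi$ is subadditive, there is a finite $j_0$ such that
$$\tilde I\le4\sum_{j\le j_0}\beta_j\psi(n_j)\le8\sum_{j\le j_0}\beta_j\psi(k_j).\tag{D.3}$$

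The process is constant in time. For each $j\le j_0$ with $k_j\ge1$, its state contains a uniform index $i_j\in\{1,\dots,k_j\}$ and a uniform sign $e_j$, all independent. Let
$$f_\theta=\frac12\sum_j\beta_je_j\theta_j(i_j),\qquad\theta_j\in\{-1,1\}^{k_j}.$$
These functions have mean zero and are bounded by $\sigma/2$, so (A) holds. The terms with $\beta_j\le\xi$ contribute at most $\xi$ in total. The remaining terms have at most $2^{\tilde H(\xi)}$ parameter values, so the entropy is at most $\tilde H$.

Let $V_{ji}$ be the sum of $e_j$ over the sequences with $i_j=i$. Then
$$Y:=-\min_\theta\hat Ef_\theta=\frac12\sum_j\beta_jY_j,\qquad Y_j=\frac1M\sum_{i\le k_j}|V_{ji}|\le1.$$
With $\mu=M/k_j$, we have $\mathbb EV_{ji}^2=\mu$ and $\mathbb EV_{ji}^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|V_{ji}|\ge\mu/\sqrt{1+3\mu}$. Consequently,
$$\mathbb EY_j\ge\psi(k_j)/2,\qquad(\mathbb EY_j^2)^{1/2}\le\psi(k_j).$$
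Thus $(\mathbb EY^2)^{1/2}\le2\mathbb EY$, and $\mathbb EY\ge\tilde I/32$ by (D.3). By the Paley–Zygmund inequality, $Y\ge\tilde I/64$ with probability at least $1/16\ge e^{-x}$.

**The confidence term.** Put $n=\lceil\sigma^{-2}\rceil\le N$ and $\ell=\lfloor N/n\rfloor$. Each sequence consists of $n$ independent uniform signs, each repeated $\ell$ times, followed by zeros. The class has the single function $f(\mathbf z)=\mathbf z/2$. Condition (A) holds because $n\ell^2\le\sigma^2N^2$. The empirical risk is the mean of $Mn$ independent signs multiplied by $n\ell/(2N)\ge1/4$.

Split these signs into $q=\min\{Mn,\lfloor x/3\rfloor\}$ groups, each of size at least $Mn/(2q)$. Each group has sum at most $-\frac12\sqrt{Mn/(2q)}$ with probability at least $3/32>e^{-3}$. With probability at least $e^{-x}$ this happens in all groups. Since $n\le2\sigma^{-2}$, we then have
$$\hat Ef\le-\frac14\sqrt{\frac q{8Mn}}\le-c\min\Big\{1,\sigma\sqrt{\frac xM}\Big\}.$$
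This completes the three constructions. ∎
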